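# SpecMuon Converges Below Condition Number Two and Can Stall Above It

Claude

*Autonomous unpublished manuscript*

## Abstract

SpecMuon scales each leading singular direction of the gradient by its own auxiliary energy variable, and it dissipates a modified energy at every learning rate. These variables belong to positions in the list of singular values, although the directions occupying those positions keep changing. We ask whether one position can spend all its energy on errors created by another. For matrix least squares with two retained modes and a small fixed learning rate, the answer depends sharply on the condition number of the Hessian. Below $2$, the method converges from every initial point. Above $2$, on every such problem and for every sufficiently small learning rate, the loss stays away from its minimum on an open set of initial points. We also show that a fixed learning rate never gives a linear rate on a smooth strongly convex loss: the error is at least of order $k^{-2}$ infinitely often. Sorting the auxiliary variables preserves the energy law, removes the threshold, and attains $O(k^{-2})$ for any number of modes.

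## 1 Introduction

Two ideas for stabilizing the training of stiff models have recently been combined. Muon [2] replaces the singular values of a matrix gradient by ones. Scalar auxiliary variable (SAV) schemes [3, 4] multiply the step by a scalar that tracks the loss and can only decrease. SpecMuon, due to Lu, Zhang and Lin [1], gives each retained singular mode a separate scalar of this kind.

The energy law in [1] holds for every learning rate $\eta$. The proof of linear convergence there, however, resets $\eta$ at each iteration using the smoothness constant and the current gradient. It does not determine what the energy mechanism achieves when $\eta$ is fixed.

One feature of SpecMuon makes this question delicate. Its $i$th variable pays for whichever direction currently has the $i$th largest singular value. If the second mode overshoots, the resulting error can become the leading mode, and the first variable must pay to remove it. **Can this transfer exhaust the first variable before the loss is minimized?**

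We answer this in the setting of the regression example in [1, §4.1]: least squares in any dimension, with two retained modes. The contributions are the following.

- **A sharp threshold.** For small $\eta$, the method converges globally if the Hessian has condition number below $2$ (Theorem 3.6). If the condition number exceeds $2$, it stalls on an open set of initial points, however small $\eta$ is (Theorem 4.1).
- **A lower bound on the rate.** For every $\eta$, every number of modes and every smooth strongly convex loss, $\limsup k^2(f(W^k)-f_*)>0$ (Theorem 3.2).
- **A repair.** Giving the largest auxiliary variable to the leading mode yields the matching bound $O(k^{-2})$ for small $\eta$, at every condition number (Theorem 3.3).

Like the theorems of [1], these results concern the core update in its §3.1, without the momentum and normalization of its practical implementation. Section 2 reviews earlier work. Section 3 proves the rate and convergence results, Section 4 proves stalling, and Section 5 lists what remains open.

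## 2 Background and Related Work

### 2.1 Muon at a constant learning rate

Gonon, Muşat and Boumal [5] show that exact polar steps of constant size generically miss the minimizer of an isotropic quadratic. Jawanpuria, Garai and Mishra [6] extend this to all positive definite Hessians. They also prove linear convergence for updates with bounded gain or nuclear-norm scaling. The updates they classify depend only on the current gradient, whereas SpecMuon shrinks its steps through a stored state. The counterexamples for Muon in [7, 8] concern convex Lipschitz losses.

Shulgin et al. [9] derive a closed recursion for the Gram matrix of the gradient under polar steps. Equation (4.2) below is its analogue for unequal steps.

### 2.2 SAV and its relaxed variant

Energy-adaptive optimizers include AEGD [10], relaxed SAV (RSAV) [11], and element-wise RSAV [12], whose variables belong to fixed coordinates. Convergence proofs in this family typically keep the auxiliary variable away from zero. Such a bound is derived from a step-size restriction in [13] and is assumed in the global result of [14].

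That approach is unavailable here. A SpecMuon direction has unit norm, so convergence forces every auxiliary variable to zero, and the outcome depends on their relative rates of decay. We know of no earlier convergence or stalling theorem for this regime.

Several of our tools are classical. The function $V$ in Theorem 3.6 is modeled on energies for period-two threshold dynamics [15]. Lemma 4.5 uses the invariant-cone method of hyperbolic dynamics [16]. We also use two published facts.

- **(RS)** [17]. Suppose $Z_k,e_k,h_k\ge0$, $\sum e_k<\infty$ and $Z_{k+1}\le(1+e_k)Z_k+e_k-h_k$. Then $Z_k$ is bounded and $\sum h_k<\infty$.
- **(ASVD)** [18]. A real-analytic path of real square matrices has a real-analytic singular value decomposition, if the singular values may be signed and unordered.

## 3 Methodology

### 3.1 The iteration

Let $f:\mathbb R^{m\times n}\to\mathbb R$ and $d=\min(m,n)$. We assume the following.

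- **(A1)** $f$ is $L$-smooth and $\mu$-strongly convex in the Frobenius norm.
- **(A2)** The shifted loss $F=f+\kappa$ has minimum $F_*>0$.

Put $E=\sqrt F$. Write $G=\nabla f(W)=\sum_{i\le d}\sigma_iQ_i$, with $Q_i=\mathbf u_i\mathbf v_i^\top$ and $\sigma_1\ge\dots\ge\sigma_d\ge0$. When this decomposition is not unique, any choice is allowed. A superscript $+$ denotes the next iterate, and $\Delta Z=Z^+-Z$.

Fix the number of modes $p\le d$ and the relaxation tolerance $\psi\in(0,1)$, and set $\gamma=1-\psi$. Starting from $r_i^0=E^0$, SpecMuon is

$$
\begin{gathered}
x_i=\frac{\eta\sigma_i}{2F},\qquad \alpha_i=\frac{\eta r_i}{E(1+x_i)},\\
W^+=W-\sum_{i\le p}\alpha_iQ_i,\qquad r_i^+=\min\{E^+,\,q(x_i)r_i\},
\end{gathered}\tag{3.1}
$$

where $q(x)=\sqrt{1+2\psi x+x^2}/(1+x)$. To see this, note that the predictor of [1] is $\tilde r_i=r_i/(1+x_i)$ and its dissipation is $2x_i\tilde r_i^2$. The rule [1, (2.7)] moves $\tilde r_i$ as far toward $E^+$ as the constraint $(r_i^+)^2\le(1+x_i^2+2\psi x_i)\tilde r_i^2$ permits.

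The explicit coefficients printed in [1] omit the term $x_i^2$. Both versions are covered below. We use only that $q$ is analytic near $0$, that $q(x)=1-\gamma x+O(x^2)$, and that $0<q\le1$ for $x\ge0$.

**Normalization.** Rescaling $F$, and then $W$ and $\eta$ together, gives $F_*=\mu=1$. From now on, $L$ is therefore the condition number. Constants and the meaning of "small $\eta$" depend only on $L,\psi,d$, unless stated otherwise. Since

$$2(F-1)\le\|G\|_F^2\le2L(F-1),$$

we always have $x_i=O(\eta)$. For small $\eta$, the function $q$ is thus decreasing on the relevant range, and

$$q(x_i)^2F\ge F-\gamma\eta\sigma_1(1+C\eta).\tag{3.2}$$

**Lemma 3.1 (Initial phase).** There is a constant $C_0$ such that, for small $\eta$, some $k_0\le(F^0-1)/\eta^2$ satisfies $\sigma_1^{k_0}<C_0\eta$ and $r_i^{k_0}=E^{k_0}$ for all $i$.

*Proof.* Suppose all $r_i=E$ and $\sigma_1\ge C_0\eta$. Smoothness gives $F^+\le F-\eta\sigma_1(1-C\eta)+pL\eta^2/2$. As $\gamma<1$, for large $C_0$ this is below both $F-\eta^2$ and the right side of (3.2). Hence all $r_i^+=E^+$, and we can repeat the argument. ∎

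When using this lemma, we restart the clock at $k_0$. Define

$$R_i=\eta r_i,\quad R=\max_iR_i,\quad c=\frac{\gamma\eta}2,\quad \tau=cR,\quad P=\frac{2(F-1)}{R^2}.$$

Then $R$ is nonincreasing, $\eta\le R^0\le2\eta$, and $\tau=O(\eta^2)$. Whenever $\sigma_1=O(R)$, we have $F=1+O(R^2)$ and

$$\alpha_i=R_i(1+O(\tau)),\qquad \Delta\log R_i=-c\sigma_i(1+O(\tau))-\chi_i.\tag{3.3}$$

Here $\chi_i\ge0$ is the effect of the minimum in (3.1). It vanishes unless $r_i^+\ge1$. Since $r_i^0=1+O(\eta^2)$, we have $\sum_k\chi_i^k=O(\eta^2)$ and $\chi_i=O(\tau)$.

### 3.2 Rates for general losses

*Sorted SpecMuon* is (3.1) followed by rearranging $r_1^+,\dots,r_p^+$ in decreasing order. Sorting leaves $\sum_ir_i^2$ unchanged, so the global energy law of [1] remains valid.

**Theorem 3.2 (No linear rate).** Under (A1)–(A2), for every $\eta>0$, every $p$ and every initial point, both the original and the sorted method satisfy

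$$\limsup_{k\to\infty}k^2\big(f(W^k)-f_*\big)\ge\frac{2}{L\gamma^2\eta^2}.$$

*Proof.* It suffices to show $\limsup k\sigma_1^k\ge1/c$. Suppose instead that $\sigma_1^k\le\vartheta/(ck)$ eventually, with $\vartheta<1$. Then $E\to1$, and $\underline r=\min\{1,r_1,\dots,r_p\}$ obeys

$$\underline r^+\ge\big(1-\vartheta/k-O(k^{-2})\big)\underline r.$$

Thus $k^\vartheta\alpha_1^k$ is bounded below by a positive number. But strong convexity gives $\alpha_1\le\|G^+-G\|_F=O(1/k)$, a contradiction. ∎

**Theorem 3.3 (Sorting restores convergence).** Under (A1)–(A2), for small $\eta$, every $p$ and every initial point, the sorted method satisfies

$$f(W^{k_0+k})-f_*\le\frac{C}{\eta^2k^2}\qquad(k\ge1).\tag{3.4}$$

In particular, this holds for the original method with $p=1$.

*Proof.* Now $R_1=R$, and $\sqrt{P/d}\le\sigma_1/R\le\sqrt{LP}$. While $P$ stays below a given constant, smoothness and (3.3) give

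$$P^+\le P-2\sqrt{P/d}+pL+1$$

for small $\eta$. Since $P^0\le dC_0^2$, induction bounds $P$ by a constant.

Strong convexity gives $\sigma_1+\sigma_1^+\ge\alpha_1/\sqrt d$. By (3.3), the sum $\bar R=\sum_iR_i\in[R,pR]$ therefore drops by at least $c\bar R^2/C$ in every two steps. Hence $R^k\le C/(ck)$, and (3.4) follows from $F-1=PR^2/2$. ∎

### 3.3 Convergence below the threshold

For the rest of the paper, we study the original method under one further assumption.

- **(A3)** $p=2\le d$ and $f(W)=\frac12\|WX-Y\|_F^2$.

After normalization, $A=XX^\top$ has extreme eigenvalues $1$ and $L$, and $G^+=G-\sum_{i\le2}\alpha_iQ_iA$. Monotonicity of $q$ gives $r_1\le r_2$ at all times, so $R=R_2$. Set

$$u=\frac{\sigma_1}R,\qquad v=\frac{\sigma_2}R,\qquad \rho=\frac{R_1}R,\qquad w=\frac{L\rho}\tau=\frac{LR_1}{cR^2}.$$

**Lemma 3.4 (One-step estimates).** We always have $\sigma_1^+\ge\sigma_1-L\alpha_1$. If $u=O(1)$, then $P$ and $V=P-\|G\|_*/R$ satisfy

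$$\Delta P\ge1-2v-2\rho u-C\tau,\tag{3.5}$$

$$\Delta V\le-\rho\big(2u-L(1+\rho)\big)+C\tau.\tag{3.6}$$

*Proof.* We have $\langle Q_iA,Q_j\rangle=\delta_{ij}A_i$, where $A_i=\mathbf v_i^\top A\mathbf v_i\in[1,L]$. Pairing $G^+$ with $Q_1$ proves the first claim. Also,

$$2\Delta F=\sum_{i\le2}(\alpha_i^2A_i-2\alpha_i\sigma_i),$$

which gives (3.5) by (3.3).

The matrix $\sum_{i\le d}Q_i-2Q_2$ has operator norm one. Pairing it with $G^+$ gives $\Delta\|G\|_*\ge\alpha_2A_2-2\sigma_2-\alpha_1A_1$. Therefore

$$2\Delta F-\alpha_2\Delta\|G\|_*\le-2\alpha_1\sigma_1+L\alpha_1(\alpha_1+\alpha_2).$$

Dividing by $R^2$ and using (3.3) gives (3.6). ∎

**Lemma 3.5 (Decay of the step).** If $u\le M$ at all times for a constant $M$, then $R^k\asymp\eta/(1+\eta^2k)$ for small $\eta$.

*Proof.* By (3.3), $\Delta(1/R)\le Cc$, which gives the lower bound on $R$. Also, $\Delta(1/R_1)\ge cu/2$ and $\Delta(1/R)\ge cv/2$, and $\rho$ is nonincreasing up to a total factor $1+O(\eta^2)$.

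Until $\rho$ first falls below $1/(16M)$, we have $R\le CR_1$, and (3.5) gives $4u\ge\frac12-\Delta P$. From then on $2\rho u\le\frac14$, so $2v\ge\frac12-\Delta P$. Since $P$ is bounded, summing over the two phases gives $1/R^k\ge ck/C-Cc$. Together with $R\le2\eta$, this proves the upper bound. ∎

**Theorem 3.6 (Global convergence for $L<2$).** Assume (A1)–(A3) and $L<2$. For small $\eta$, SpecMuon satisfies (3.4) from every initial point.

*Proof.* Let $\omega=\tau/\rho=cR^2/R_1$, so that $\omega^0=O(\eta^2)$. We prove by simultaneous induction that $u\le M$ and $\omega\le\epsilon$. We choose $M$ first, then $\epsilon$, then $\eta$.

For small $\epsilon$, (3.6) gives $\Delta V\le\rho(2L+1-2u)$. Moreover, $u^2/L-du\le V\le du^2$. Thus $V$ decreases when $u\ge L+1$, and it never exceeds

$$\max\{dC_0^2,\ d(L+1)^2+2L+1\}.$$

This determines $M$ and propagates the bound $u\le M$.

By (3.3), $\Delta\log\omega\le\tau(u-2v)+C\tau^2+\chi_1$. Bound $u$ from above by (3.6) and $v$ from below by (3.5). Since $\omega$ and $\tau$ change by factors $1+O(\tau)$, the function $J=\log\omega+\frac12\omega V-\tau P$ satisfies

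$$\Delta J\le\tau\Big(\frac L2-1+C(\rho+\omega)\Big)+\chi_1.$$

For small $\epsilon$, we have $|J-\log\omega|\le1$, and $\Delta J\le\chi_1$ whenever $\rho\le\epsilon$. At any time with $\rho>\epsilon$, and one step later, $\omega=O(\eta^2/\epsilon)$. Summing from the last such time shows that $\omega=O(\eta^2/\epsilon)\le\epsilon$. This closes the induction, and Lemma 3.5 gives (3.4). ∎

**Remark 3.7.** The following heuristic explains the number $2$. When $\rho$ is small, the second mode oscillates in the softest direction, with mean singular value $R/2$. Each time the stiffest direction drops to second place, it is thrown back to first place, where its mean is $LR/2$. By (3.3), $R_1$ then decays like $R^L$. The first mode can still remove a loss proportional to $R_1$, while the second keeps passing it a loss of order $R^2$.

## 4 Stalling Above the Threshold

**Theorem 4.1 (Stalling for $L>2$).** Assume (A1)–(A3) and $L>2$. For every small $\eta$, there is an open set of initial points in $\mathbb R^{m\times n}$ from which SpecMuon satisfies

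$$\liminf_{k\to\infty}f(W^k)>f_*.$$

Its closure contains the minimizer. If $\psi>\frac12$, it can be taken unbounded.

The proof occupies this section. We identify a trap, classify the diagonal trajectories that avoid it, and show that they can be perturbed into it.

### 4.1 A trap

**Lemma 4.2.** There is a constant $C_1$ such that $\liminf_k\sigma_1^k>0$ whenever, at some time $T$,

$$\sigma_1<1\quad\text{and}\quad u^2>2(1+C_1\sigma_1)w.\tag{4.1}$$

*Proof.* Let $s=\sigma_1^T$. Condition (4.1) says that $s^2>2(1+C_1s)LR_1^T/c$. In particular, $L\alpha_1\le s$ from time $T$ on.

By Lemma 3.4, $\min(\sigma_1,s)^2$ cannot decrease in a step with $\sigma_1\ge2s$. In any other step it decreases by at most $2L\alpha_1\sigma_1$. In such a step $F=1+O(s^2)$ and $x_1=O(s)$, so

$$\alpha_1\sigma_1\le(1+C_1s)(R_1-R_1^+)/c.$$

The total decrease is therefore at most $2(1+C_1s)LR_1^T/c<s^2$. ∎

Choose coordinates with $A=\operatorname{diag}(L,1,\dots)$, and identify a start with its gradient $G^0$. Matrices supported in the leading $2\times2$ block stay there as long as $\sigma_2>0$.

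Call a start in this block *trapped* if (4.1) holds at some time $T$ and $\sigma_1>\sigma_2>0$ before $T$. Near such a start, the state at time $T$ depends continuously on $G^0$ in the whole space $\mathbb R^{m\times n}$. Since (4.1) is strict, **a trapped start has a full neighborhood of stalling starts**. We may therefore work in the block.

Write $\mathbf v_1=(\cos\phi,\sin\phi)$ with $|\phi|\le\pi/2$. The update gives

$$(G^+)^\top G^+=\sum_{i\le2}(\sigma_iI-\alpha_iA)\mathbf v_i\mathbf v_i^\top(\sigma_iI-\alpha_iA).\tag{4.2}$$

Its off-diagonal entry yields

$$
\begin{gathered}
\big((\sigma_1^+)^2-(\sigma_2^+)^2\big)\sin2\phi^+=N\sin2\phi,\\
N=(\sigma_1-L\alpha_1)(\sigma_1-\alpha_1)-(\sigma_2-L\alpha_2)(\sigma_2-\alpha_2).
\end{gathered}\tag{4.3}
$$

### 4.2 Diagonal trajectories

Let $G=\operatorname{diag}(g_a,g_b)$, $a=|g_a|$ and $b=|g_b|$. We start in the sector

$$\mathcal S=\{0<g_b<g_a<2g_b,\ g_a<\eta^2\}.$$

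Here $q(x_i)E^0\le(1-cg_b/2)(1+Cg_b^2)<1$. Thus $r_i^k<1$ for $k\ge1$, and $\chi_i=0$ at all times. A step is *ordinary* if $a>b$ and a *swap* if $a<b$. In these two cases, respectively,

$$(a^+,b^+)=(|a-L\alpha_1|,\,|b-\alpha_2|),\qquad (a^+,b^+)=(|a-L\alpha_2|,\,|b-\alpha_1|).$$

Let $\mathcal T$ be the ordinary step as a map on $(a,b,R_1,R_2)$, defined by the same formulas also when $a\le b$.

The *itinerary* records the signs of $g_a$, $g_b$ and $a-b$. Prescribing a finite itinerary replaces each $\sigma_i$ by a signed entry. With $r_i^+=q(x_i)r_i$, this defines a formal iterate, which we call a *branch*. It is analytic on the whole plane of starts, because $|x_i|=O(\eta)$ everywhere.

As $|G^0|\to\infty$, a branch has $r_i/E\to1$ and $G^k=G^0+O(1)$. So $ab(a-b)N$ does not vanish identically on any branch. Call a start *regular* if this product is nonzero at all times. Regular starts are then residual and of full measure in $\mathcal S$, and each finite itinerary is locally constant near them.

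A *survivor* is a regular start in $\mathcal S$ that is not trapped.

**Lemma 4.3 (Bounds for survivors).** Every survivor satisfies

$$u\le C,\quad b\le(1+C\tau)R,\quad u+L\rho\ge\tfrac13,\quad w\ge\tfrac1{50},\quad R^k\asymp\frac\eta{1+\eta^2k}.$$

Moreover, $\sup_kR^4/(cR_1)\to0$ as $\eta\to0$, uniformly over survivors.

*Proof.* Since $\alpha_i\le\eta$, we have $a,b\le L\eta$. Hence $\alpha_i/R_i$ and $R_i^+/R_i$ are $1-O(\eta^2)$.

We show by induction that $b_k\le R^{k-2}$, that an ordinary step gives $b^+\le R$, and that swaps are never consecutive. Here $R^{-1}=R^{-2}=R^0$. An ordinary step has $b\le2\alpha_2$, so $b^+\le\alpha_2\le R$. A swap at time $k$ follows an ordinary step, so $b_k,b_{k+1}\le R^{k-1}$. Since $L>2$,

$$a_{k+1}\ge L\alpha_2-b_k>R^{k-1}\ge b_{k+1}.$$

This completes the induction. As $\sigma_2\le b$, it gives $R/R^+\le1+2\tau$ and $b\le(1+C\tau)R$.

The failure of (4.1) gives $u^2\le4w$. If $u\ge16$, then $L\rho=\tau w\ge4\tau u$, so

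$$u^+\le\max\{2L,\ (u-L\rho/2)(1+2\tau)\}\le\max\{2L,u\}.$$

If $u<16$, then $u^+\le2\max\{16,L\}$. Thus $u$ is bounded, and Lemma 3.5 applies.

The entry moved by the second mode changes by at least $\alpha_2$, so $\max(\sigma_1,\sigma_1^+)\ge\alpha_2/2$. Lemma 3.4 then gives $\sigma_1^+\ge\alpha_2/2-L\alpha_1$. Together with $\rho^0=1$, this proves $u+L\rho\ge\frac13$. Hence $2\sqrt w+\tau w\ge\frac13$, and $w\ge\frac1{50}$.

Finally, fix $\epsilon>0$. If $R\le\epsilon\eta$, then $R^4/(cR_1)=LR^2/(c^2w)\le C\epsilon^2$. Otherwise $k\le C/(\epsilon\eta^2)$, so $R_1\ge\eta e^{-C/\epsilon}$ and the ratio is at most $Ce^{C/\epsilon}\eta^2$. ∎

**Lemma 4.4 (Classification).** A survivor has finitely many swaps and is of one of two types:

- **(R)** $\rho\ge1/L$ at all times;
- **(S)** $u\to1$ and $w\to\frac12$.

*Proof.* In this proof, constants may depend on $\eta$. Thus $R\asymp\tau\asymp1/k$. We have $\Delta\log\rho\le-c|a-b|/2$, so $\rho$ decreases to a limit $\rho_\infty$.

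*Case 1: $\rho_\infty>0$.* Then $\sum|a-b|<\infty$, while $\sum R=\infty$. Along a subsequence, $|a-b|=o(R)$ at four consecutive times. Taking limits of $a/R$ at those times gives $t_0,\dots,t_3$ with

$$t_{j+1}=|t_j-s_j|=|t_j-s_j'|,\qquad (s_j,s_j')\in\{(L\rho_\infty,1),\,(L,\rho_\infty)\}.$$

If $L\rho_\infty\ne1$, then $s_j\ne s_j'$, which forces $t_j=(s_j+s_j')/2>t_{j+1}$. The three distinct numbers $t_0,t_1,t_2$ would then lie in a two-element set. Hence $\rho_\infty=1/L$, and (R) holds.

To count swaps, put $S_a=LR_1$, $S_b=R$, $t_a=a/S_a$, $t_b=b/S_b$, and

$$H_j=\frac1{cS_j}+\frac{t_j^2}2,\qquad \Omega=H_b-H_a.$$

Then $\Omega\ge-C$ and $0\le S_a-S_b\le CR^2(\Omega+C)$. In an ordinary step, both increments are given by the same function, $\Delta H_j=\Gamma(t_j,S_j,F)$, where

$$\Gamma(t,S,F)=\frac{q(x)^{-1}-1}{cS}+\frac1{2q(x)^2}\Big(t-\frac1{\sqrt F(1+x)}\Big)^2-\frac{t^2}2,\qquad x=\frac{\eta tS}{2F}.$$

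This function is analytic at $S=0$, and $\Gamma(t,0,1)=\frac12$. Therefore $\partial_t\Gamma=O(R)$ and $\partial_S\Gamma=O(1)$, which gives

$$\Delta\Omega\le C|a-b|+CR^2(\Omega+C).$$

In a swap, $t_a\le t_b\le1+o(1)$ and $S_a/S_b=1+o(1)$. Direct substitution gives

$$
\begin{aligned}
\Delta\Omega&=(1+L)t_a-(1+L^{-1})t_b-\tfrac12(L^2-L^{-2})+o(1)\\
&\le(L-L^{-1})\big(1-\tfrac12(L+L^{-1})\big)+o(1).
\end{aligned}
$$

The constant on the right is negative. By (RS), there are finitely many swaps.

*Case 2: $\rho_\infty=0$.* Write $\bar a=a/R$ and $\bar b=b/R$. By Lemma 4.3, late ordinary steps have $a>L\alpha_1$. For these steps, (3.3) gives

$$
\begin{aligned}
\Delta\bar a&=\tau(\bar a\bar b-w)+O(\tau^2w),\\
\Delta\log w&=\tau(2\bar b-\bar a)+O(\tau^2),\\
\Delta(\tau\bar b^2)&=\tau(1-2\bar b)+O(\tau^2).
\end{aligned}
$$

The variables $\hat a=\bar ae^{\tau\bar b^2/2}$ and $\hat w=we^{\tau\bar b^2}$ remove the oscillating term $\bar b$:

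$$\Delta\hat a=\tau(\hat a/2-\hat w)+O(\tau^2w),\qquad \Delta\log\hat w=\tau(1-\hat a)+O(\tau^2).\tag{4.4}$$

Let

$$\Lambda=\hat w-\tfrac12\log\hat w-\tfrac12(\hat a-1)^2.$$

This function is bounded below, and $w\le C(\Lambda+C)$. By (4.4) and concavity in $\hat a$, a late ordinary step satisfies

$$\Delta\Lambda\le-\tfrac\tau2(\hat a-1)^2+C\tau^2(\Lambda+C).$$

In a swap, $\Delta\hat w=O(\tau w)=o(1)$, $\bar a\le1+o(1)$ and $\bar a^+=L-\bar a+o(1)$. Hence

$$\Delta\Lambda=-\tfrac12(L-2)(L-2\bar a)+o(1)\le-\tfrac12(L-2)^2+o(1).$$

By (RS), there are finitely many swaps, $w$ is bounded, and $\sum\tau(\hat a-1)^2<\infty$. Since $\Delta\hat a=O(\tau)$ eventually and $\sum\tau=\infty$, we get $\hat a\to1$.

Over a late window with $\sum\tau=1+o(1)$, (4.4) now shows that $\hat w$ changes by $o(1)$ and that $\hat a$ changes by $\frac12-\hat w+o(1)$. Therefore $w\to\frac12$. ∎

We divide type (S) into **(S0)**, where $b<\alpha_2$ at all large times, and **(S1)**, where $b>\alpha_2$ infinitely often.

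### 4.3 An invariant cone

Let $\ell_a=L$, $\ell_b=1$ and $y_j=g_j/\sqrt{\ell_j}$, so that $F=1+|y|^2/2$. A dot denotes differentiation along a fixed direction in the plane of starts. Put $z=\dot y$, $\zeta_i=\dot R_i/R_i$ and $\beta=\eta/2$. Note that $\beta>c$.

**Lemma 4.5 (Tangent vectors do not contract).** Along a survivor, $|z^k|\ge|z^0|/2$ and $R_i\zeta_i^2\le2c|z|^2$ at all times.

*Proof.* At each step, pair entry $j$ with the mode $i$ that moves it, and let $s_j=\operatorname{sign}(y_j)\sqrt{\ell_j}$. Then $\sigma_i=s_jy_j$ and $\Delta y_j=-s_j\alpha_i$. Differentiating (3.1) gives

$$
\begin{aligned}
\Delta z_j&=-s_j\alpha_i\big(\zeta_i-\tfrac12\dot F-\beta s_jz_j+O(e_j)\big),\\
\Delta\zeta_i&=-cs_jz_j+O(e_j),
\end{aligned}\tag{4.5}
$$

where $\dot F=y\cdot z$ and $e_j=\tau(c|z_j|+|\dot F|)$. With sums over the two pairs, define

$$\mathcal Q=|z|^2+\tfrac12\dot F^2-\sum\frac{R_i}c\zeta_i^2,\qquad \mathcal D=\sum R_i(cz_j^2+R\zeta_i^2).$$

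In this proof, $o(\cdot)$ refers to $\eta\to0$ and is uniform in time. Using Lemma 4.3, we have

$$R|\dot F|\le CR^2|z|=o(\sqrt{\mathcal D}),\qquad \tau R_i|\zeta_iz_j|\le\sqrt\tau\,\mathcal D,\qquad \Delta z_j=-s_jR_i\zeta_i+o(\sqrt{\mathcal D}).$$

These bounds and (4.5) give

$$
\begin{aligned}
\Delta|z|^2&=\sum\big(-2s_jR_i\zeta_iz_j+s_j\alpha_iz_j\dot F+2\beta\ell_jR_iz_j^2+\ell_jR_i^2\zeta_i^2\big)+o(\mathcal D),\\
\Delta\big(\tfrac12\dot F^2\big)&\ge\dot F\,(\Delta y\cdot z+y^+\!\cdot\Delta z)=-\sum s_j\alpha_iz_j\dot F+o(\mathcal D),\\
\Delta\sum\frac{R_i}c\zeta_i^2&=\sum\big(-2s_jR_i\zeta_iz_j+c\ell_jR_iz_j^2-\sigma_iR_i\zeta_i^2\big)+o(\mathcal D).
\end{aligned}
$$

The mixed terms cancel, leaving

$$\Delta\mathcal Q\ge\sum R_i\big[(2\beta-c)\ell_jz_j^2+(\ell_jR_i+\sigma_i)\zeta_i^2\big]-o(\mathcal D).$$

By Lemma 4.3, $R_i+\sigma_i\ge R/(3L)$ for both modes. Thus $\Delta\mathcal Q\ge0$ for small $\eta$. Initially $\zeta_i=\dot F/(2F)$, so $\mathcal Q^0\ge|z^0|^2/2$. Both claims follow because $\dot F^2=O(\eta^2)|z|^2$. ∎

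**Lemma 4.6.** Every disc in $\mathcal S$ contains a trapped start or a survivor of type (S1).

*Proof.* Suppose all regular starts in a disc are survivors of type (R) or (S0). Constants may now depend on $\eta$, but not on the start.

Group the starts of type (R) by a time $K$ from which there are no swaps. Group those of type (S0) by their full itinerary. There are countably many such itineraries, because eventually $a>b$, $g_a$ keeps its sign and $g_b$ alternates. By Baire's theorem, one group is dense in a smaller disc $U$.

*Type (S0).* By Lemmas 4.3 and 4.5 and continuity, the common branch $y^0\mapsto y^k$ is $O(1/k)$ on $U$, and its differential has an inverse of norm at most $2$. Lifting line segments shows that its image contains a disc of radius independent of $k$. This is a contradiction.

*Type (R).* By continuity near regular starts, every regular start in $U$ has $\rho\ge1/L$ and no swaps from time $K$ on. Thus $R_1\asymp R\asymp1/k$, and Lemma 4.5 gives $|\zeta|\le C\sqrt k\,|z|$. For $k\ge K$, set $\tilde z_j=z_j-y_j\zeta_i$, so that $\tilde z=z+O(k^{-1/2})|z|$. From (4.5),

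$$\tilde z_j^+=\nu_j\tilde z_j+O(k^{-3/2})|\tilde z|,\qquad \nu_j=1+(\beta-c)\ell_jR_i+c\sigma_i.$$

Since $LR_1\ge R$ and $a>b$, we have $\nu_a\ge\nu_b\ge1$.

Increase $K$, and shrink $U$ around a regular start so that the itinerary through time $K$ is constant. Choose the direction of differentiation so that $z^K=(1,0)$ at that start. For small $U$, the vector $\tilde z^k/\prod_{l=K}^{k-1}\nu_a^l$ stays within $O(K^{-1/2})$ of $(1,0)$, because the errors are summable. Hence

$$z_a^k\ge\tfrac12\quad\text{for all }k\ge K\text{ and all regular starts in }U.\tag{4.6}$$

Next we show that the sign of $g_a^k$ is the same for all these starts. Continue every start in $U$ from time $K$ by $\mathcal T$. This gives locally Lipschitz functions $a_k\ge b_k$ on $U$. At a zero of $a_k-L\alpha_1^k$, we have $a_{k+1}=b_{k+1}=0$. Such a point is a limit of regular starts sharing one branch $y^{k+1}$. That branch vanishes there and has an invertible differential, so its zero is isolated.

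The zeros of $a_k-L\alpha_1^k$ are therefore countable. They do not disconnect $U$, so this function has one sign on their complement. The claim about $g_a^k$ follows by induction.

By (4.6), the directional derivative of $a_k$ now has one sign and magnitude at least $\frac12$ almost everywhere on $U$. This contradicts $0\le a_k\le C/k$. ∎

### 4.4 An off-diagonal instability

**Lemma 4.7.** Every survivor of type (S1) is a limit of trapped starts.

*Proof.* Constants may depend on $\eta$.

*Step 1: $v$ approaches $\{0,1\}$.* A late step with $b<\alpha_2$ satisfies

$$v^+=1-v+\tau v(1-v-1/\gamma)+O(k^{-2}).$$

One such step changes $v(1-v)$ by $O(1/k)$. Two consecutive ones change it by $-\tau(2v-1)^2/\gamma+O(k^{-2})$. A step with $b>\alpha_2$ gives $v^+=O(1/k)$, by Lemma 4.3. Summing in pairs from the most recent step of the latter kind gives $\operatorname{dist}(v,\{0,1\})\to0$.

*Step 2: the perturbation.* Start from $G^0+tB$, where $B=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $t>0$ is small. We still have $\chi_i=0$.

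For all but countably many $t$, we have $\sigma_1>\sigma_2>0$ at all times. To see this, take an interval of $t$ on which it holds before time $k$. Applying (ASVD) at each step extends $G^k(t)$ analytically to $\mathbb R$, with $G^k(t)=tB+O(1)$ at infinity. Since $B$ has distinct nonzero singular values, degeneracy at time $k$ occurs only at isolated points. Induction on $k$ proves the claim. We let $t\to0$ outside the exceptional set.

Fix a small $\delta>0$, and consider the box

$$|u-1|,\quad |w-\tfrac12|,\quad \operatorname{dist}(v,\{0,1\})\ \le\ \sqrt\delta.$$

Choose a large $K$ beyond the last swap, so that $\tau$ and these three quantities are below $\delta$ on the unperturbed trajectory from time $K$ on. By (4.3) and regularity, $|\phi_K|\asymp t$, with constants depending on $K$ and $G^0$.

*Step 3: growth of the angle.* In the basis $(\mathbf v_1,\mathbf v_2)$, the matrix $A$ is $\operatorname{diag}(L,1)+O(|\phi|)$. Inside the box, Weyl's inequality therefore gives

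$$(u^+,v^+)=\operatorname{sort}(u,|1-v|)+O(|\phi|+\tau).\tag{4.7}$$

Suppose also that $|\phi|\le\delta$. If $v$ is near $1$, then both $N/R^2$ and $(u^+)^2-(v^+)^2$ are near $1$. So (4.3) gives $|\phi^+|\ge|\phi|/2$.

If $v$ is near $0$, then $N/R^2$ is near $1-L$, while $(u^+)^2-(v^+)^2=O(\sqrt\delta)$. So $|\phi^+|\ge8|\phi|$. The two cases alternate. As long as the trajectory stays in the box with $|\phi|\le\delta$, we obtain

$$|\phi_k|\ge2^{k-j-2}|\phi_j|\qquad(K\le j\le k).\tag{4.8}$$

*Step 4: comparison with the unperturbed trajectory.* The state $\Xi=(\sigma_1,\sigma_2,R_1,R_2)$ obeys $\Xi^+=\operatorname{sort}\mathcal T(\Xi)+O(|\phi|)$, where sorting acts on the first two entries. Near the origin, $\operatorname{sort}\mathcal T$ is $\frac32$-Lipschitz in the norm $|\sigma_1|+|\sigma_2|+4L(|R_1|+|R_2|)$. Since $\frac32<2$, (4.8) shows that the two trajectories differ by at most $C_K|\phi_{k-1}|$ at time $k>K$.

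Let $k_1$ be the first time $k\ge K$ with $|\phi_k|>k^{-3}$. The unperturbed trajectory has $R\asymp k^{-1}$ and $R_1\asymp k^{-2}$. Up to time $k_1$, the two values of $(u,v,w)$ therefore differ by $O(C_K/k)$ for large $k$. For each fixed $k$, their difference also tends to zero with $t$.

By induction, for small $t$ the trajectory stays in the box through time $k_1$, which is finite by (4.8). As $t\to0$, we have $k_1\to\infty$, and the three quantities defining the box tend to zero at time $k_1$.

*Step 5: entering the trap.* Let $T\ge k_1$ be the first time with $|\phi_T|>\delta$. By (4.8), the trajectory can stay in the box for only $O(\log k_1)$ further steps before $T$. Over these steps, $R_1$ and $R$ change by factors $1+o(1)$, and the errors in (4.7) sum to $O(\delta)+o(1)$.

The map $(u,v)\mapsto\operatorname{sort}(u,|1-v|)$ is nonexpansive and exchanges $(1,0)$ and $(1,1)$. Hence the trajectory stays in the box through time $T$. Moreover, $w^T=\frac12+o(1)$, and Lemma 3.4 gives $u^T\ge1-o(1)$.

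The first diagonal entry of (4.2) yields

$$(\sigma_1^+)^2\ge(\sigma_1-L\alpha_1)^2\cos^2\phi+(L\alpha_2-\sigma_2)^2\sin^2\phi.$$

Consequently,

$$(u^{T+1})^2\ge1+\big((L-1-\sqrt\delta)^2-1\big)\sin^2\delta-o(1),\qquad 2w^{T+1}=1+o(1).$$

Since $L>2$ and $\sigma_1^{T+1}=o(1)$, condition (4.1) holds for small $t$. ∎

### 4.5 Proof of Theorem 4.1

By Lemmas 4.6 and 4.7, every point of $\mathcal S$ is a limit of trapped starts. Each trapped start has a neighborhood of stalling starts in $\mathbb R^{m\times n}$. The union of these neighborhoods is the required open set, and its closure contains $G^0=0$.

Now let $\psi>\frac12$, and let $\operatorname{diag}(a,b)$, with $a>b>0$, be a limit of trapped starts. Solve

$$a'-L\alpha_1=a,\qquad b'-\alpha_2=b,$$

where $\alpha_i=\eta/(1+x_i)$ is evaluated at $\operatorname{diag}(a',b')$. These $\alpha_i$ have derivatives $O(\eta^2)$, so a solution exists by contraction. It satisfies $a'>b'$ and $a'\ge a+\eta$.

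From $\operatorname{diag}(a',b')$, the first step lowers the loss by more than $\alpha_1a'/2$. Since $\gamma<\frac12$, (3.2) gives $r_1^+=r_2^+=E^+$, both at this start and nearby. The state after one step is thus a valid initial state.

By (4.2), being trapped depends only on $(G^0)^\top G^0$. The first step is a local diffeomorphism on Gram matrices. Indeed, $(a',b')\mapsto(a,b)$ has differential $I+O(\eta^2)$, and the off-diagonal factor in (4.3) satisfies $N>a^2-b^2>0$. Hence $\operatorname{diag}(a',b')$ is also a limit of trapped starts. Repeating the construction gives trapped starts arbitrarily far away. ∎

## 5 Conclusion and Future Work

Mode-wise energy dissipation does not by itself guarantee convergence. With two modes on least squares, the transfer of error between modes is harmless below condition number $2$. Above that value, it can exhaust the leading auxiliary variable at every small learning rate. Sorting the variables removes the failure and attains the order $k^{-2}$, which neither version can improve at a fixed learning rate.

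Several questions remain open. We have not treated condition number exactly $2$, or the unsorted method with three or more modes. Theorem 4.1 gives no estimate for the measure of the stalling set or for the residual loss, which may be very small when $\eta$ is small. We report no experiments, and we make no claim about the implementation in [1] with momentum and normalization.
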